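# How Much Independence Does Privacy Need?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Kifer and Machanavajjhala showed that Pufferfish privacy allows no utility against attackers with arbitrary priors, and that it coincides with differential privacy against attackers who consider the $n$ records mutually independent. We study the scale between these extremes, in which any $k$ records are assumed independent.

Our main result identifies this scale with a computational one. Consider a statistical task on a finite domain whose distributions have polynomially bounded density with respect to a known reference, such as learning under a known feature distribution. For $3\le k\le n$ and constant $\epsilon\le1$, Pufferfish mechanisms are then equivalent to statistical query algorithms with $n^{O(k)}$ queries, tolerance $n^{-O(1)}$, and $O(k\log n)$ bits of output leakage. The equivalence holds up to polynomial changes in $n$, with exponents independent of $k$, and up to constant factors in a constant failure probability. The density condition cannot be dropped.

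As a consequence, learning parities on $d$ bits takes $2^{\Theta(d/k)}$ records, up to polynomial factors. We also determine the optimal error of a count, up to a constant factor, for all $n$, $k$ and all sufficiently small $\epsilon$. For fixed $\epsilon$ it is $\Theta(n)$ when $k=2$ and $\Theta(\sqrt{n/k})$ when $3\le k\le n$.

**Keywords:** Pufferfish, differential privacy, bounded independence, statistical queries

## 1. INTRODUCTION

The Pufferfish framework of Kifer and Machanavajjhala [20] asks a domain expert to state an assumption about the data. In return, it bounds what any attacker who shares that assumption can infer. Two of their results mark the ends of the range. With no assumption, nothing useful can be published. With mutually independent records, one obtains differential privacy.

Mutual independence is a statement about all $n$ records at once. An expert is more likely to have evidence about pairs, triples, or other small groups. What can be published on the strength of such evidence?

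This question leads to a canonical class of attackers. Suppose an assumption constrains only the joint distributions of $k$ records at a time, and that it admits all independent priors. Then it admits all $k$-wise independent priors. A lower bound against these priors therefore applies to every assumption of this kind.

We find that the order of independence behaves like a computational resource. For a broad family of tasks, assuming $k$-wise independence buys what $n^{\Theta(k)}$ statistical queries buy. This is so even though neither the curator nor the attacker is computationally limited.

The contributions of this paper are:

- A proof that, for $\epsilon\le1$, a mechanism that is private against $k$-wise independent attackers releases $O(k\log(2n/k))$ bits in total. This is tight for constant $\epsilon$.
- A two-way simulation between these mechanisms and statistical query algorithms, uniform in $k\ge3$. One direction holds for all tasks on finite domains. The other needs a bounded density ratio, and we show that this restriction is necessary.
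- Consequences for learning. In particular, take a known feature distribution, approximate privacy, and a constant $k\ge9$. Then a trusted curator can learn from polynomially many records exactly the classes that are learnable in the local model.
- Matching upper and lower bounds for counting, for all $\epsilon$ below an absolute constant. Pairwise assumptions force linear error, while three-wise independence already allows error $O(\sqrt{n/\epsilon})$.

Section 2 fixes notation and Section 3 defines the privacy notion. Section 4 covers related work. Section 5 bounds the total information released, and Section 6 gives the equivalence. Sections 7 and 8 treat learning and counting. Proofs are in the appendix.

## 2. NOTATION AND TERMINOLOGY

A dataset is $D=(x_1,\dots,x_n)\in\mathcal T^n$, where $n\ge2$ and $\mathcal T$ is a finite set with at least two elements. One element of $\mathcal T$ may stand for an absent individual. A mechanism $\mathfrak M$ is a randomized map from datasets to a countable set.

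A *prior* $\theta$ is a distribution on $\mathcal T^n$. We write $\mathfrak M(\theta)$ for the output distribution when $D\sim\theta$, and $\theta^\times$ for the product of the marginals of $\theta$. A prior is *$k$-wise independent* if every set of at most $k$ records is independent. The records need not be identically distributed.

We write $\mu\approx_{\epsilon,\delta}\nu$ if $\mu(E)\le e^\epsilon\nu(E)+\delta$ and $\nu(E)\le e^\epsilon\mu(E)+\delta$ for all events $E$. We omit $\delta$ when it is zero. A mechanism is $(\epsilon,\delta)$-differentially private if $\mathfrak M(D)\approx_{\epsilon,\delta}\mathfrak M(D')$ whenever $D$ and $D'$ differ in one record.

A *query* is a function $\phi:\mathcal T\to[0,1]$. Its mean under a distribution $P$ is $P(\phi)$, and its empirical mean is $D(\phi)$.

Throughout, $0<\epsilon\le1$ and $k\ge2$, and
$$j=2\lfloor (k-1)/2\rfloor$$
is the largest even number below $k$. The letter $C$ denotes an absolute constant that may change from line to line.

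## 3. PRIVACY AT ORDER $k$

We instantiate Pufferfish with the secrets "$x_i=a$", the discriminative pairs ("$x_i=a$", "$x_i=b$"), and the $k$-wise independent priors.

**Definition 3.1.** A mechanism $\mathfrak M$ is *$(\epsilon,\delta)$-private at order $k$* if
$$\mathfrak M(\theta\mid x_i=a)\approx_{\epsilon,\delta}\mathfrak M(\theta\mid x_i=b)$$
for every $k$-wise independent $\theta$, every $i$, and all values $a,b$ that $x_i$ takes with positive probability. When $\delta=0$, as in [20], we say *$\epsilon$-private*.

Order 1 would be the assumption-free setting. Every order $k\ge n$ is differential privacy. In between, the definition has the following structure.

**Theorem 3.1.**

(a) *If $\mathfrak M$ is $(\epsilon,\delta)$-private at order $k$, then it is $(\epsilon,\delta)$-differentially private, and $\mathfrak M(\theta)\approx_{3\epsilon,12\delta}\mathfrak M(\theta^\times)$ for every $(k-1)$-wise independent $\theta$.*

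(b) *If $\mathfrak M$ is $\epsilon$-differentially private and $\mathfrak M(\theta)\approx_\epsilon\mathfrak M(\theta^\times)$ for every $(k-1)$-wise independent $\theta$, then it is $3\epsilon$-private at order $k$.*

For proof see Appendix B. The reason for (a) is that an attacker can tie a secret to any pattern in the other records that groups of size $k-1$ cannot see. The mechanism must be blind to all such patterns.

## 4. RELATED WORK

### 4.1 Privacy for Correlated Data

Song, Wang and Chaudhuri [22] gave the Wasserstein and Markov quilt mechanisms. Ghosh and Kleinberg [12] bounded the inferential leakage of differentially private mechanisms under correlated priors. Bai et al. [2] translate differential privacy into composable Pufferfish guarantees through influence curves. He, Machanavajjhala and Ding [15] treat deterministic constraints.

These results use information about the joint distribution of the whole dataset, which $k$-wise independence does not provide. Our lower bounds apply to all mechanisms. We know of no earlier characterization of what Pufferfish permits under bounded independence.

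### 4.2 Relationship to Other Work

Statistical queries are due to Kearns [19]. Blum et al. [7] implemented them privately. Kasiviswanathan et al. [18] proved them polynomially equivalent to local privacy, and separated both from central privacy using parities.

Our simulation of mechanisms uses Feldman's combination of minimax and multiplicative weights [10]. The flatness condition is that of Feldman and Ghazi [11], who simulate queries on $k$ samples by ordinary queries. Our mechanisms, in contrast, are arbitrary functions of all $n$ records. Bounding low-degree terms by moments of pairwise correlations follows Brennan et al. [9]. Repairing almost $k$-wise independence by mixing goes back to Alon, Goldreich and Mansour [1]. The converse simulation adapts private multiplicative weights [13, 14] with the exponential mechanism [21].

Sections 5 and 8 use the duality between bounded independence and sandwiching polynomials [3, 6]. Smoothing by functions with compactly supported Fourier transform is a technique of Kane, Nelson and Woodruff [17]. A scale close to $\sqrt{n/k}$ also appears in work on $k$-wise independent sums modulo an integer [8].

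## 5. THE TOTAL INFORMATION RELEASED

The *width* of a mechanism is $\sum_\omega\max_D\Pr[\mathfrak M(D)=\omega]$. Its logarithm is known as maximal leakage [16]. Differential privacy permits width exponential in $n$.

**Theorem 5.1.** *Let $2\le k\le n$ and $r=k-1$. If $\mathfrak M$ is $\epsilon$-private at order $k$, then for **all** datasets $D,D'$ and all outputs $\omega$,*
$$\Pr[\mathfrak M(D)=\omega]\le 21\,(41n/r)^r\,\Pr[\mathfrak M(D')=\omega].$$
*In particular, its width is at most $21(41n/r)^r$. On a suitable domain, some mechanism that is $\epsilon$-private at order $k$ has width at least $\frac14(1+\epsilon n/r)^r$.*

For proof see Appendix C. This is a quantitative form of the impossibility result in [20, Theorem 3.1]. The bound covers everything that is published about the dataset, taken together.

## 6. EQUIVALENCE WITH STATISTICAL QUERIES

### 6.1 Preliminaries

A *task* consists of a family $\mathcal P$ of distributions on $\mathcal T$ and a set of correct outputs for each $P\in\mathcal P$. A mechanism has failure probability $\beta$ if $\mathfrak M(P^n)$ is correct with probability at least $1-\beta$ for every $P\in\mathcal P$. Thus accuracy is measured on i.i.d. data, while privacy must hold against every attacker in Definition 3.1.

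The family is *$\Lambda$-flat* if there is a distribution $P_0$ with $P\le\Lambda P_0$ pointwise for all $P\in\mathcal P$. Binary classification with a known feature distribution is 2-flat, with or without label noise. Every family is $|\mathcal T|$-flat.

A *statistical query (SQ) algorithm* $\mathcal A$ is a randomized algorithm that asks an oracle at most $q$ adaptive queries. The oracle does not see the algorithm's coins. It is *valid for $P$* at tolerance $\tau\le1$ if it answers every $\phi$ to within $\tau$ of $P(\phi)$. The algorithm must succeed against all valid oracles.

The *width* of $\mathcal A$ is $W=\sum_\omega\sup_O\Pr[\mathcal A^O=\omega]$, where $O$ ranges over all oracles, valid or not. It is at most the number of possible outputs. We do not restrict running time.

### 6.2 The Two Simulations

**Theorem 6.1 (Mechanisms to queries).** *Let $\mathcal P$ be $\Lambda$-flat, let $\gamma\in(0,1]$, and put $N=n\Lambda/\gamma$. In each case below there is an SQ algorithm $\mathcal A$ with $N^{O(k)}$ queries and tolerance $N^{-O(1)}$ that has the stated guarantee for every $P\in\mathcal P$ and every oracle valid for $P$. The implied constants are absolute.*

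(a) *Let $\mathfrak M$ be $\epsilon$-private at order $k$. Then $\mathcal A$ has width $n^{O(k)}$, and for every event $E$,*
$$\Pr[\mathcal A\in E]\le e^{3\epsilon+\gamma}\Pr[\mathfrak M(P^n)\in E]+2\gamma .$$

(b) *Let $\mathfrak M$ be $(\epsilon,\delta)$-private at order $k$. Fix a loss with values in $[0,1]$, and let $\mathrm{risk}_P(\omega)=\mathbb E_{x\sim P}\,\mathrm{loss}(\omega,x)$. Then*
$$\mathbb E\,\mathrm{risk}_P(\mathcal A)\le e^{3\epsilon}\,\mathbb E\,\mathrm{risk}_P(\mathfrak M(P^n))+12\delta+3\gamma .$$

For proof see Appendix D.

The difficulty is that a mixture of distributions that is hard for statistical queries is only approximately independent, and the domain may be enormous. Definition 3.1 says nothing about such a mixture. We give the attacker a short list of candidates for each record, drawn by rejection sampling. Conditioned on these lists, the mixture can be repaired to be exactly $(k-1)$-wise independent. Differential privacy then makes the cost of the repair multiplicative, so that even very small output probabilities are controlled.

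**Theorem 6.2 (Queries to mechanisms).** *Let $k\ge3$ and $\gamma\in(0,1]$, and let $\mathcal P$ be $\Lambda$-flat. Let $\mathcal A$ be an SQ algorithm with $q$ queries, tolerance $\tau$ and width $W$. For a fixed polynomial and every*
$$n\ge (qW)^{4/k}\cdot\mathrm{poly}\big(k,\ \log 2q,\ \log 2\Lambda,\ 1/\tau,\ 1/\epsilon,\ 1/\gamma\big),$$
*there is a mechanism $\mathfrak M$ that is $\epsilon$-private at order $k$ and has the following property. For every $P\in\mathcal P$, the distribution $\mathfrak M(P^n)$ is within total variation distance $\gamma$ of the output of $\mathcal A$ against some randomized oracle valid for $P$.*

*The same holds for $(\epsilon,\delta)$-privacy with $W$ replaced by $1/\delta$, whatever the width of $\mathcal A$.*

For proof see Appendix E. The dependence on $\Lambda$ is polylogarithmic, so the theorem is useful for arbitrary tasks with $\Lambda=|\mathcal T|$.

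### 6.3 The Characterization

Let $n_k(\beta)$ be the least number of records with which a task can be solved with failure probability $\beta$ and $\epsilon$-privacy at order $k$. Let
$$S_k(\beta)=\inf\ (qW)^{1/k}/\tau,$$
where the infimum is over SQ algorithms with failure probability $\beta$. Since $\ln q\le kq^{1/k}$, the two theorems give the following.

**Corollary 6.3.** *Fix $\epsilon,\gamma\in(0,1]$. For every $\Lambda$-flat task and every $k\ge3$,*
$$S_k(e^{3\epsilon+\gamma}\beta+2\gamma)\le\big(\Lambda\, n_k(\beta)\big)^{O(1)},\qquad n_k(\beta+\gamma)\le\big(k\ln(2\Lambda)\,S_k(\beta)\big)^{O(1)}.$$
*The exponents depend only on $\epsilon$ and $\gamma$.*

A polynomial dependence on $\Lambda$ in Theorem 6.1 is unavoidable.

**Proposition 6.4.** *For every large prime $p$ there is a $p$-flat decision task that can be solved with failure probability $1/3$ from $O(1)$ records, with 1-privacy at order 7. Every SQ algorithm for it with that failure probability has $q/\tau^2=\Omega(p)$.*

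For proof see Appendix G.

## 7. APPLICATIONS TO LEARNING

The *representation dimension* $R$ of a concept class [4] is the least $\ln L$ for which some random list of at most $L$ hypotheses has the following property. For every target and every feature distribution, the list contains a hypothesis of error at most $1/4$ with probability at least $3/4$. Under pure differential privacy, the sample complexity of learning is linear in $R$ [4]. At order $k$ it becomes exponential in $R/k$.

**Corollary 7.1.** *Fix $\epsilon$ and let $k\ge3$. Distribution-free learning to error $1/4$ with probability $3/4$, with $\epsilon$-privacy at order $k$, requires $e^{\Omega(R/k)}$ records. It is possible with $e^{O(R/k)}\,\mathrm{poly}(k,R,\log|\mathcal T|)$ records.*

Allowing $\delta>0$ removes the restriction on width, but the restriction to statistical queries remains.

**Corollary 7.2.** *Fix $\epsilon\le10^{-3}$, and let $0\le\delta\le10^{-3}$ and $k\ge3$. Learning parities under the uniform distribution on $\{0,1\}^d$ to expected error $1/4$, with $(\epsilon,\delta)$-privacy at order $k$, requires $2^{\Omega(d/k)}$ records. It is possible with $2^{O(d/k)}\,\mathrm{poly}(d,k)$ records.*

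**Corollary 7.3.** *Fix $k\ge9$. Consider a sequence of concept classes on $\{0,1\}^d$, each with a known feature distribution. The following are equivalent.*

1. *For every $\alpha$, the classes can be learned to expected error $\alpha$ from $n=\mathrm{poly}(d,1/\alpha)$ records, with $(1,\alpha/n^2)$-privacy at order $k$.*
2. *For every $\alpha$, they can be learned to expected error $\alpha$ by an SQ algorithm with $q$ and $1/\tau$ at most $\mathrm{poly}(d,1/\alpha)$.*

For proofs see Appendix G. By [18], the second condition is equivalent to learnability from polynomially many records in the interactive local model. So in this setting, any superpolynomial advantage of a trusted curator rests on independence of unbounded order.

## 8. COUNTING

Let $\mathcal T=\{0,1\}$. A mechanism *counts with error $\alpha$* if, on every dataset, its output is within $\alpha$ of $\sum_i x_i$ with probability at least $0.9$.

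**Theorem 8.1.** *There is an absolute constant $\epsilon_0>0$ such that the following holds for all $\epsilon\le\epsilon_0$. The optimal counting error under $\epsilon$-privacy at order 2 is $\Theta(n)$. At order $k$ with $3\le k\le n$, it is*
$$\Theta\!\left(\min\Big\{n,\ \frac1\epsilon+\sqrt{\frac nk}\;\epsilon^{-1/j}\Big\}\right),$$
*with absolute implied constants.*

For proof see Appendix F. The upper bound adds noise whose density, after scaling, is
$$\kappa(z)\ \propto\ \frac{\cosh1-\cos z}{1+z^2}.\tag{1}$$
The heavy tail covers the large deviations that bounded independence allows. The numerator cancels the poles at $\pm i$. This makes $\kappa$ entire and produces the gain of $\sqrt k$.

## 9. CONCLUSIONS

For flat tasks, the power of Pufferfish privacy under $k$-wise independence is determined up to polynomial factors by the number, tolerance and width of statistical queries. For counting with small $\epsilon$, it is determined up to constants. The lower bounds apply to every assumption that concerns $k$ records at a time and admits all independent priors. We have not optimized the exponents in Corollary 6.3, and a characterization for tasks that are not flat remains open.

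# APPENDIX

## A. THREE STANDARD FACTS

**Fact A.1 (Moments; cf. [5]).** *If $j\ge2$ is even and $Z$ is a sum of $n$ variables in $[0,1]$ that are $j$-wise independent, then $\mathbb E(Z-\mathbb EZ)^j\le(jn)^{j/2}$.*

The moment is the same as under full independence. Symmetrization bounds it by the moment of a sum of $n$ random signs, which is at most $(j-1)!!\,n^{j/2}$.

**Fact A.2 (Sandwiching [3, 6]).** *Let $1\le r\le n$ and $f:\{0,1\}^n\to\mathbb R$. Let $F(w)$ be the average of $f$ over strings of weight $w$. Suppose $\mathbb Ef\le A$ under every $r$-wise independent law with Bernoulli$(p)$ marginals. Then some polynomial $g$ of degree at most $r$ has $g\ge F$ on $\{0,\dots,n\}$ and $\mathbb E\,g(\mathrm{Bin}(n,p))\le A$.*

Suppose $Z\in\{0,\dots,n\}$ has the first $r$ moments of $\mathrm{Bin}(n,p)$. A uniform string of weight $Z$ is then $r$-wise independent with these marginals, so $\mathbb EF(Z)\le A$. Linear programming duality gives $g$.

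**Fact A.3 (Multiplicative weights).** *Let $P\le\Lambda P_0$. Start from $Q=P_0$. Repeatedly replace $Q$ by the distribution proportional to $Qe^{\sigma\phi}$, where $\phi$ is a query with $P(\phi)-Q(\phi)\ge\sigma$. Then there are at most $2\ln\Lambda/\sigma^2$ updates.*

By Hoeffding's lemma, each update lowers $\mathrm{KL}(P\|Q)$ by $\sigma P(\phi)-\ln Q(e^{\sigma\phi})\ge\sigma^2-\sigma^2/8$. The initial value is at most $\ln\Lambda$.

## B. PROOF OF THEOREM 3.1

**Part (a).** Priors with only one nonconstant record give differential privacy.

Let $\theta$ be $(k-1)$-wise independent, and let $\mu$ be its law on $(x_2,\dots,x_n)$. The support of $\mu$ lies in that of $\mu^\times$. So $\mu_t=(\mu^\times-t\mu)/(1-t)$ is a distribution for small $t>0$.

Fix $a\ne b$ and define a prior as follows. With probability $t$, set $x_1=a$ and draw the other records from $\mu$. Otherwise set $x_1=b$ and draw them from $\mu_t$.

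Under this prior, $(x_2,\dots,x_n)$ has law $\mu^\times$. Also, $\mu$ and $\mu_t$ agree on any $k-1$ coordinates, so $x_1$ is independent of any $k-1$ other records. The prior is therefore $k$-wise independent.

Applying Definition 3.1 and letting $t\to0$ gives the middle relation in
$$\mathfrak M(\theta)\approx_{\epsilon,\delta}\mathfrak M(a,\mu)\approx_{\epsilon,\delta}\mathfrak M(b,\mu^\times)\approx_{\epsilon,\delta}\mathfrak M(\theta^\times).$$
The outer relations follow from differential privacy. Chaining them proves the claim, since $1+e+e^2\le12$.

**Part (b).** Let $\theta$ be $k$-wise independent. The conditional priors $\theta_a,\theta_b$ given $x_i=a$ and $x_i=b$ are $(k-1)$-wise independent. They have the same marginals outside coordinate $i$. Hence
$$\mathfrak M(\theta_a)\approx_\epsilon\mathfrak M(\theta_a^\times)\approx_\epsilon\mathfrak M(\theta_b^\times)\approx_\epsilon\mathfrak M(\theta_b).\qquad\square$$

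## C. PROOF OF THEOREM 5.1

**Step 1: The upper bound.** For $y\in\{0,1\}^n$, form the dataset that takes record $i$ from $D$ if $y_i=1$ and from $D'$ otherwise. Let $f(y)$ be the probability of output $\omega$ on this dataset, and define $F$ as in Fact A.2. We must compare $F(n)$ with $F(0)$.

Differential privacy gives $F(w)\le e^wF(0)$. Let $p=r/(2n)$ and $Z\sim\mathrm{Bin}(n,p)$. By Theorem 3.1(a) and Fact A.2, some polynomial $g\ge F\ge0$ of degree at most $r$ has
$$\mathbb Eg(Z)\le e^3\,\mathbb EF(Z)\le e^3\big(1+p(e-1)\big)^nF(0)\le e^{3+r}F(0).$$

For $0\le i\le r$ we have $\binom ni(r/n)^i\ge\binom ri$ and $(1-p)^n\ge e^{-r}$. Thus $\Pr[Z=i]\ge\binom ri(2e)^{-r}$. Lagrange interpolation at $0,\dots,r$ now gives
$$F(n)\le g(n)\le\frac{n^r}{r!}\sum_{i=0}^r\binom ri g(i)\le\Big(\frac{2e^2n}{r}\Big)^r\mathbb Eg(Z)\le e^3\Big(\frac{2e^3n}{r}\Big)^rF(0).$$
This is the pointwise bound. To bound the width, fix $D'$, maximize over $D$, and sum over $\omega$.

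**Step 2: The construction.** Let $H=(1+\epsilon n/r)^r$ and $|\mathcal T|=\lceil H\rceil$. Let $n_t$ be the number of records equal to $t$. Output each $t\in\mathcal T$ with probability $(1+\epsilon n_t/r)^r/(4H)$. By convexity these probabilities sum to at most $1/2$. Output a special symbol with the remaining probability.

Changing one record changes the probability of each $t$ by a factor of at most $e^\epsilon$. Since their sum is at most $1/2$, the same holds for the special symbol. So the mechanism is $\epsilon$-differentially private.

Every output probability is a sum of functions of at most $r$ records. Hence $\mathfrak M(\theta)=\mathfrak M(\theta^\times)$ for $r$-wise independent $\theta$, and the last chain in Appendix B gives $\epsilon$-privacy at order $k$. On the constant dataset with value $t$, the output $t$ has probability $1/4$. So the width is at least $H/4$. $\square$

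## D. PROOF OF THEOREM 6.1

Let $\mathfrak M$ be $(\epsilon,\delta)$-private at order $k$. A *test* is a function $f(D)=\mathbb E\,\psi(\mathfrak M(D))$, where $\psi$ takes values in $[0,1]$. The inequalities of Theorem 3.1(a) extend from events to tests by integrating over the level sets of $\psi$. Write $f(P)$ for the mean of $f$ under $P^n$.

Set
$$\xi=\frac{\gamma}{200n},\qquad B=\frac\Lambda\xi,\qquad p=\frac1{2B},\qquad v=p\xi,\qquad \rho=\frac{v\xi^2}{e^2}.$$
Let $m$ be the least integer with $(1-p)^m\le\xi$, and put
$$\tau_1=\frac{\rho}{2mB},\qquad \eta=(\rho v)^{k-1}.$$
Then $1/\tau_1=N^{O(1)}$ and $1/\eta=N^{O(k)}$.

**Lemma D.1.** *Let $Q$ be any distribution on $\mathcal T$, and let $\pi$ be a finitely supported distribution on $\mathcal P$. Suppose that every query $\phi$ satisfies*
$$\Pr_{P\sim\pi}\big[\,|P(\phi)-Q(\phi)|>\tau_1\big]\le\eta.$$
*Then every test $f$ satisfies*
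$$f(Q)\le e^{3\epsilon}\,\mathbb E_\pi f(P)+12\delta+\gamma.\tag{2}$$
*If $\delta=0$, it also satisfies*
$$f(Q)\le e^{3\epsilon+\gamma}\,\mathbb E_\pi f(P).\tag{3}$$

*Proof.* **Step 1: Pairwise correlations.** For any $P$, let $P^\flat=(1-\xi)P+\xi P_0$. Let $g_P=P^\flat/Q^\flat$ on the support of $Q^\flat$, and $g_P=0$ elsewhere. For $P\in\mathcal P$ we have $P^\flat\le\Lambda P_0\le BQ^\flat$. So $0\le g_P\le B$ and $Q^\flat(g_P)=1$. Define
$$\chi(P,P')=Q^\flat(g_Pg_{P'})-1=(1-\xi)\big(P(g_{P'})-Q(g_{P'})\big).$$
Apply the hypothesis to the query $g_{P'}/B$. For independent $P,P'\sim\pi$, it gives
$$\Pr\big[\,|\chi|>\rho/(2m)\big]\le\eta.\tag{4}$$

**Step 2: Lists of candidates.** Generate a record as follows. Draw a list $z=(a_1,\dots,a_m)$ i.i.d. from $Q^\flat$. Accept each $a_l$ independently with probability $p\,g_P(a_l)$. Let $y$ be the first accepted index, or $\infty$ if there is none. The record $x(z,y)$ is $a_y$, or a fixed default value if $y=\infty$.

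The law of $z$ does not depend on $P$. The record has law $\tilde P$, the mixture that gives weight $(1-p)^m\le\xi$ to the default value and the remaining weight to $P^\flat$.

When $P=Q$, the index $y$ is independent of $z$. Its law is
$$\nu(l)=p(1-p)^{l-1},\qquad\nu(\infty)=(1-p)^m.$$
By the minimality of $m$, every atom of $\nu$ has mass at least $v$.

For general $P$, let $L_P(z,y)=\Pr_P[y\mid z]/\nu(y)$ and $u_P=L_P-1$. For each $z$, the function $u_P(z,\cdot)$ has mean zero under $\nu$. Put
$$\Gamma(P,P')=\mathbb E_{z,\,y\sim\nu}[u_Pu_{P'}]=\mathbb E_{z,\,y\sim\nu}[L_PL_{P'}]-1.$$

For fixed $y$, the expectation of $L_PL_{P'}$ over $z$ factors over the candidates. The accepted candidate contributes $1+\chi$. Each rejected candidate before it contributes $1+\chi p^2/(1-p)^2$. Hence $|\Gamma|\le(1+|\chi|)^m-1$, which is at most $\rho$ when $|\chi|\le\rho/(2m)$.

In all cases $|\Gamma|\le1/v$, because $0\le L_{P'}\le1/v$ and $L_P$ has mean one. So (4) gives
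$$\mathbb E_{P,P'}|\Gamma|^t\le\rho^t+\eta v^{-t}\le2\rho^t\qquad(1\le t\le k-1).\tag{5}$$

**Step 3: The low-order part is small.** Draw $P\sim\pi$, and then generate $n$ records independently as above. From now on, $z$ and $y$ denote the $n$ lists and the $n$ indices. Given $z$, the density of $y$ with respect to $\nu^n$ is
$$L(z,y)=\mathbb E_\pi\prod_{i}L_P(z_i,y_i)=\sum_{S\subseteq[n]}h_S,\qquad h_S=\mathbb E_\pi\prod_{i\in S}u_P(z_i,y_i).$$

Let $\Delta_S(z)=\max_y|h_S(z,y)|$. It depends only on the lists $z_S$. If $|S|=t$, then $\Delta_S^2\le v^{-t}\,\mathbb E_yh_S^2$ and $\mathbb E_{z,y}h_S^2=\mathbb E_{P,P'}\Gamma^t$. So for $1\le t\le k-1$, (5) gives
$$\mathbb E\Delta_S\le\sqrt2\,(\rho/v)^{t/2}=\sqrt2\,(\xi/e)^t.$$
Therefore
$$\sum_{1\le|S|\le k-1}e^{|S|}\,\mathbb E\Delta_S\le\sqrt2\sum_{t\ge1}(n\xi)^t\le2n\xi.\tag{6}$$

**Step 4: Exact repair.** Let $h$ and $\Delta$ be the sums of $h_S$ and of $\Delta_S$ over $1\le|S|\le k-1$. For fixed $z$, consider
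$$L^*=\frac{L-h+\Delta}{1+\Delta}=1+\frac1{1+\Delta}\sum_{|S|\ge k}h_S .$$
Since $|h|\le\Delta$, we have $0\le L^*\le L+2\Delta$. Each $h_S$ has mean zero in every coordinate of $S$. So $L^*$ is a probability density under which any $k-1$ indices are independent with law $\nu$.

The records $x(z_i,y_i)$ then form a $(k-1)$-wise independent prior. The product of its marginals is the law of the records under $y\sim\nu^n$.

Let $F_z=\mathbb E_{y\sim\nu^n}f(x(z,y))$. Theorem 3.1(a) gives
$$F_z\le e^{3\epsilon}\big(\mathbb E_{y\sim\nu^n}[Lf]+2\Delta(z)F_z\big)+12\delta .$$
Averaging over $z$ gives
$$f(\tilde Q)\le e^{3\epsilon}\big(\mathbb E_\pi f(\tilde P)+2\,\mathbb E[\Delta F_z]\big)+12\delta.\tag{7}$$

By (6), $\mathbb E[\Delta F_z]\le2n\xi$. When $\delta=0$, more is true. Under $y\sim\nu^n$, conditioning on $z_S$ affects only the records in $S$. Differential privacy for groups therefore gives $\mathbb E[F_z\mid z_S]\le e^{|S|}f(\tilde Q)$. Together with (6), this yields
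$$\mathbb E[\Delta F_z]\le2n\xi\,f(\tilde Q).\tag{8}$$

**Step 5: Removing the smoothing.** A sample from $\tilde P^n$ can be obtained from a sample from $P^n$ by overwriting each record independently with probability at most $2\xi$. The same holds for $Q$.

Hence smoothing changes the mean of $f$ by at most $2n\xi$. Now (7) gives (2), because $(2+6e^3)n\xi\le\gamma$.

The same description gives $f(\tilde Q)\ge(1-2n\xi)f(Q)$. When $\delta=0$, it also gives
$$f(\tilde P)\le\big(1+2\xi(e-1)\big)^nf(P)\le e^{4n\xi}f(P).$$
By (7) and (8),
$$(1-4e^3n\xi)(1-2n\xi)f(Q)\le e^{3\epsilon+4n\xi}\,\mathbb E_\pi f(P).$$
Since $n\xi=\gamma/200$, the coefficient on the left is at least $1-0.42\gamma\ge e^{-0.9\gamma}$. This proves (3). $\square$

*Proof of Theorem 6.1.* **Step 1: A sufficient condition.** For each $Q$, define a random test as follows.

- In case (a), draw $\omega\sim\mathfrak M(Q^n)$ and take $f(D)=\Pr[\mathfrak M(D)=\omega]$. Call $P$ *low* for $f$ if $f(Q)>e^{3\epsilon+\gamma}f(P)$.
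- In case (b), draw $x\sim P_0$ and take $f(D)=\mathbb E\,\mathrm{loss}(\mathfrak M(D),x)$. Call $P$ *low* for $f$ if $f(Q)>e^{3\epsilon}f(P)+12\delta+\gamma$.

Call $P\in\mathcal P$ *far* from $Q$ if it is low for the random test with probability more than $\gamma/\Lambda$.

Suppose $P$ is not far from $Q$. In case (a), the exceptional outputs $\omega$ have mass at most $\gamma$ under $\mathfrak M(Q^n)$. In case (b), the exceptional points $x$ have mass at most $\gamma$ under $P$. In both cases $\mathfrak M(Q^n)$ satisfies the claimed inequality with $\gamma$ to spare. It suffices to find such a $Q$ with probability $1-\gamma$.

**Step 2: Exposing far distributions.** Let $\Phi$ be the finite set of queries whose values are multiples of $\tau_1/2$. Say that $\phi$ *exposes* $P$ if $|P(\phi)-Q(\phi)|>\tau_1/2$.

Let $\pi$ be any finitely supported distribution on the members of $\mathcal P$ that are far from $Q$. By averaging, there is a test $f$ for which the low distributions have $\pi$-mass more than $\gamma/\Lambda$. Condition $\pi$ on them. The conclusion of Lemma D.1 fails for this conditional distribution, so its hypothesis fails for some query.

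Rounding that query down into $\Phi$ changes $P(\phi)-Q(\phi)$ by at most $\tau_1/2$. So some member of $\Phi$ exposes $\pi$-mass at least $\eta\gamma/\Lambda$.

There are only finitely many patterns of exposure. The minimax theorem therefore gives a distribution $\mu_Q$ on $\Phi$ that exposes each far $P$ with probability at least $\eta\gamma/\Lambda$. If no $P$ is far, choose $\mu_Q$ arbitrarily.

**Step 3: The algorithm.** Let $\tau=\tau_1/8$, $\sigma=2\tau$ and $R=\lfloor2\ln\Lambda/\sigma^2\rfloor+1$. Start from $Q=P_0$. In each of at most $R$ rounds, ask $\lceil(\Lambda/\eta\gamma)\ln(R/\gamma)\rceil$ independent queries from $\mu_Q$.

If some answer differs from $Q(\phi)$ by more than $3\tau$, update $Q$ as in Fact A.3, using $\phi$ or $1-\phi$ according to the sign. Otherwise stop. At the end, output a sample from $\mathfrak M(Q^n)$.

With a valid oracle, every update has true discrepancy at least $\sigma$. So the algorithm stops within $R$ rounds. An exposing query always triggers an update. Hence the probability of stopping at a $Q$ from which $P$ is far is at most $\gamma$.

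The number of queries is $N^{O(k)}$. For any oracle, the output distribution is a mixture of the distributions $\mathfrak M(D)$. So the width of $\mathcal A$ is at most that of $\mathfrak M$. In case (a) this is $n^{O(k)}$, by Theorem 5.1 at order $\min(k,n)$. $\square$

## E. PROOF OF THEOREM 6.2

Set
$$\gamma'=\gamma/6,\qquad\sigma=\tau/4,\qquad R=\lfloor2\ln\Lambda/\sigma^2\rfloor+1,\qquad s=\lceil\ln(R/\gamma')/\gamma'\rceil,\qquad K=2sq+1,$$
$$\lambda=\frac4\tau\ln\frac{RK}{\gamma'},\qquad\epsilon_1=\min(\epsilon/4,\gamma'),\qquad t=\frac{\epsilon_1}{2R\lambda},\qquad \zeta=RK\Big(\frac{j}{nt^2}\Big)^{j/2}.$$
For pure privacy we require $\zeta\le\epsilon\gamma'/(3W)$. For approximate privacy we require $\zeta\le\min(\delta/3,\gamma')$. Since $2/j\le\min(1,4/k)$, the stated bound on $n$ ensures this. It also ensures $1/n\le t$.

**Step 1: The mechanism.** Start from $Q=P_0$, and repeat the following for at most $R$ rounds.

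1. Run $\mathcal A$ with fresh coins $s$ times, answering each query $\phi$ by $Q(\phi)$.
2. List these queries and their complements $1-\phi$. Give each listed query $\phi$ the score $D(\phi)-Q(\phi)$. Add a candidate "stop" with score $\tau/2$.
3. Select a candidate with probability proportional to $e^{\lambda\cdot\text{score}}$. If it is "stop", leave the loop. Otherwise replace $Q$ by the distribution proportional to $Qe^{\sigma\phi}$.

Finally, run $\mathcal A$ once more with answers $Q(\phi)$ and return its output.

The *transcript* consists of the lists and the selections. The *ideal run for $\bar P$* uses $\bar P(\phi)$ in place of $D(\phi)$ in the scores.

**Step 2: Real and ideal runs are close.** Let $D$ have a $j$-wise independent prior, and let $\bar P$ be the average of its marginals. Call a round *bad* if some listed query has $|D(\phi)-\bar P(\phi)|>t$.

In the ideal run, the lists are independent of $D$. By Fact A.1 and Markov's inequality, a bad round occurs there with probability at most $\zeta$.

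In a round that is not bad, the real and ideal selection probabilities differ by a factor of at most $e^{2\lambda t}$. So the two joint laws of $D$ and the transcript, cut off when the first bad list appears, differ by a factor of at most $e^{\epsilon_1}$. In particular, the real run has a bad round with probability at most $e^{\epsilon_1}\zeta$. For every event $E$ on transcripts, it follows that
$$\mathrm{real}(E)\le e^{\epsilon_1}\big(\mathrm{ideal}(E)+\zeta\big),\qquad\mathrm{ideal}(E)\le e^{\epsilon_1}\mathrm{real}(E)+\zeta.\tag{9}$$

**Step 3: Privacy.** Condition a $k$-wise independent prior on $x_i=a$ or on $x_i=b$. Both conditional priors are $j$-wise independent. Their averaged marginals differ by at most $1/n\le t$ on every query. So their ideal transcripts are within a factor $e^{\epsilon_1}$ of each other.

By (9), the real transcripts are related by $\approx_{3\epsilon_1,\,3\zeta}$. The output is computed from the transcript and fresh coins, so this proves the $(\epsilon,\delta)$ claim.

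For pure privacy, let $w(\omega)=\sup_O\Pr[\mathcal A^O=\omega]$. Given any transcript, the output is $\omega$ with probability at most $w(\omega)$. The two output distributions $u_a,u_b$ therefore satisfy
$$u_a(\omega)\le e^{3\epsilon_1}u_b(\omega)+3\zeta\, w(\omega).$$
Modify the mechanism so that with probability $\gamma'$ it outputs a sample from $w/W$ instead. Since $3\zeta\le\epsilon\gamma'/W$,
$$(1-\gamma')u_a+\gamma'\frac wW\le e^{3\epsilon_1}(1-\gamma')u_b+(1+\epsilon)\gamma'\frac wW\le e^\epsilon\Big((1-\gamma')u_b+\gamma'\frac wW\Big).$$

**Step 4: Accuracy.** Let $D\sim P^n$. By (9), the real run is within total variation distance $\epsilon_1+\zeta\le2\gamma'$ of the ideal run for $P$. We analyze the ideal run.

Except with probability $RKe^{-\lambda\tau/4}=\gamma'$, every selected score is within $\tau/4$ of the maximum. Every selected query then has score at least $\sigma$. By Fact A.3, "stop" is selected within $R$ rounds. At that time all scores are at most $3\tau/4$, so all answers in that round's $s$ runs were valid for $P$.

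Call $Q$ *unsafe* if a fresh run of $\mathcal A$ answered by $Q$ receives an invalid answer with probability more than $\gamma'$. The probability that some round has an unsafe $Q$ and yet only valid answers is at most $R(1-\gamma')^s\le\gamma'$. So the final run receives only valid answers, except with probability $3\gamma'$.

Now define an oracle that draws $Q$ from an independent ideal run. It answers $Q(\phi)$ when that answer is valid and $P(\phi)$ otherwise. This oracle is valid for $P$, and the output of $\mathcal A$ against it is within distance $3\gamma'$ of the ideal output. Including the modification in Step 3, the total distance is at most $6\gamma'=\gamma$. $\square$

## F. PROOF OF THEOREM 8.1

### F.1 Upper Bound

A constant output has error at most $n$. For $k\ge3$, let $Z=\sum_ix_i$ and
$$s=C\big(1/\epsilon+\sqrt{n/j}\,\epsilon^{-1/j}\big).$$
Output $Z+sX$, rounded to an integer, where $X$ has the density $\kappa$ in (1). The error is $O(s)$, and $j\ge k/2$. We verify both hypotheses of Theorem 3.1(b) with parameter $\epsilon/3$. This argument works for all $\epsilon\le1$.

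**Step 1: The kernel.** The function $\kappa$ is entire and satisfies $|\kappa(w)|\le Ce^{|\mathrm{Im}\,w|}/(1+|w|^2)$. This follows from (1) for $|w|\ge2$, and from compactness otherwise.

On the real line, $\kappa(z)\ge1/(C(1+z^2))$. Also, $1+z^2\le2(1+|w|^2)(1+|z+w|^2)$. So there is an absolute constant $K$ with
$$|\kappa(z+w)|\le Ke^{|\mathrm{Im}\,w|}(1+|w|^2)\,\kappa(z)\qquad(z\in\mathbb R,\ w\in\mathbb C).\tag{10}$$
Cauchy's estimate at radius 1 gives $|\kappa'|\le2eK\kappa$ on the real line. For large $C$, the mechanism is therefore $\epsilon/3$-differentially private.

**Step 2: A relative Taylor bound.** Write $\kappa(z+u)=\sum_la_lu^l$. Cauchy's estimate at radius $j$ gives $|a_l|\le Ke^{2j}j^{-l}\kappa(z)$. We claim that for all real $u$,
$$\Big|\kappa(z+u)-\sum_{l<j}a_lu^l\Big|\le3K\kappa(z)\big(2e^2|u|/j\big)^j.\tag{11}$$

If $|u|\le j/2$, sum the geometric tail of the series.

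Otherwise put $v=2|u|/j>1$. By (10), $\kappa(z+u)\le K(1+j^2)v^2\kappa(z)\le Ke^{2j}v^j\kappa(z)$. The terms with $l<j$ have total absolute value at most $2Ke^{2j}v^j\kappa(z)$. This proves (11).

**Step 3: Comparing priors.** Let $\theta$ be $j$-wise independent. Before rounding, the output density at $y$ is $s^{-1}\mathbb E\kappa(z+u)$, where $z=(y-\mathbb EZ)/s$ and $u=(\mathbb EZ-Z)/s$.

The polynomial in (11) has the same mean under $\theta$ and $\theta^\times$. By Fact A.1, the two values of $\mathbb E\kappa(z+u)$ differ by at most
$$6K\kappa(z)\big(2e^2\sqrt{n/j}\,/s\big)^j\le6K\kappa(z)(2e^2/C)^j\epsilon.$$

By (10) and Jensen's inequality, each of the two values is at least
$$\frac{\kappa(z)}{K(1+\mathbb Eu^2)}\ge\frac{\kappa(z)}{K(1+j)}.$$
For large $C$, their ratio is therefore at most $1+\epsilon/3$.

### F.2 Lower Bound

Suppose $\mathfrak M$ is $\epsilon$-private at order $k$ and counts with error $\alpha$.

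Take two datasets whose distance and difference in counts both equal $\min(n,\lfloor1/\epsilon\rfloor)$. Their output probabilities are within a factor $e<9$. So their intervals of acceptable answers intersect, and
$$\alpha\ge\tfrac12\min(n,\lfloor1/\epsilon\rfloor).\tag{12}$$

**Step 1: A finite difference.** Let $\ell$ be an even integer with $\ell>4\alpha$ and $k\ell\le n/2$. For $0\le i\le k$, define the window
$$I_i=\lfloor n/2\rfloor+(i-k/2)\ell+\{0,\dots,\ell/2-1\}.$$
All windows lie within $k\ell$ of $n/2$. Distinct windows are more than $2\alpha$ apart.

Consider the event that the output is within $\alpha$ of a window with even index. Let $F(w)$ be its probability on a uniform dataset of weight $w$. Then $F\ge0.9$ on even windows and $F\le0.1$ on odd windows.

Let $Z\sim\mathrm{Bin}(n,1/2)$. By Theorem 3.1(a), replacing independent fair bits by $(k-1)$-wise independent fair bits changes the probability of any event by at most $3\epsilon$. Fact A.2, applied in both directions, gives polynomials $g_-\le F\le g_+$ of degree at most $k-1$ such that $G=g_+-g_-$ has $\mathbb EG(Z)\le6\epsilon$.

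Let $J\sim\mathrm{Bin}(k,1/2)$, and let $V$ be uniform on $I_J$. A $k$-th finite difference annihilates $g_-$, so $\mathbb E[(-1)^Jg_-(V)]=0$. Since $0\le F-g_-\le G$ on $\{0,\dots,n\}$,
$$0.4\le\mathbb E[(-1)^JF(V)]\le\mathbb EG(V).\tag{13}$$

Put $\tilde G(w)=G(w)+G(n-w)$. This polynomial is even about $n/2$, so its degree is at most $j$. It dominates $G$ on $\{0,\dots,n\}$, and $\mathbb E\tilde G(Z)\le12\epsilon$.

If $k=2$, then $\tilde G$ is a constant, which contradicts (13) for small $\epsilon$. So no admissible $\ell$ exists. Together with (12), this gives $\alpha=\Omega(n)$.

From now on, let $k\ge3$. If $\sqrt{n/k}\le16$, then (12) already proves the theorem. Otherwise fix an even integer $h$ between $\frac18\sqrt{n/k}$ and $\frac14\sqrt{n/k}$. We use the standard estimates
$$\Pr[Z=w]\ge(2n)^{-1/2}e^{-4(w-n/2)^2/n},\qquad\Pr[J=i]\le Ck^{-1/2}e^{-(i-k/2)^2/k}.\tag{14}$$

**Step 2: $\alpha\ge h/4$.** Suppose not, and take $\ell=h$. For $w\in I_i$ we have $|w-n/2|\le h(|i-k/2|+1)$. Hence
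$$\frac{4(w-n/2)^2}{n}\le\frac{(i-k/2)^2+1}{2k}.$$
By (14), $\Pr[V=w]=(2/h)\Pr[J=i]\le C\Pr[Z=w]$. Then (13) gives $0.4\le6C\epsilon$, which is false for $\epsilon\le\epsilon_0$.

**Step 3: The dependence on $\epsilon$.** Let $\ell$ be the least even integer above $4\alpha$. By Step 2, $h\le\ell=O(\alpha)$.

*Case 1: $k\ell>n/2$.* Then $\alpha=\Omega(n/k)$. If $1/\epsilon\ge n$, then (12) suffices. Otherwise take the geometric mean with (12). This gives $\alpha=\Omega(\sqrt{n/k}\,\epsilon^{-1/2})$, which suffices because $j\ge2$.

*Case 2: $k\ell\le n/2$.* For $0\le u<h$, consider the progression $w_i=\lfloor n/2\rfloor+u+ih$, where $0\le i\le j$. These $h$ progressions are disjoint and lie within $kh$ of $n/2$. By (14), each of their points has probability at least $(2n)^{-1/2}e^{-k/4}$ under $Z$. So some progression satisfies
$$\sum_i\tilde G(w_i)\le12\epsilon\sqrt{2n}\,e^{k/4}/h\le C^j\epsilon.$$

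At any point within $k\ell$ of $n/2$, the Lagrange basis polynomials for this progression have absolute value at most
$$\frac{(2k\ell/h)^j}{i!\,(j-i)!}\le(8e\ell/h)^j.$$
So (13) gives $0.4\le\epsilon(C\ell/h)^j$. Therefore $\alpha=\Omega(h\epsilon^{-1/j})$. Together with (12), this completes the proof. $\square$

## G. REMAINING PROOFS

**Proof of Proposition 6.4.** We use lines over a finite field, as in the SQ lower bounds of [10, 11]. Let $\mathcal T=\mathbb F_p^2$. The task is to decide whether $P$ is the uniform distribution $U$ or is uniform on a nonvertical line. This family is $p$-flat.

Split the records into triples, and apply the mechanism of Appendix F.1 with $j=2$ to the number of collinear triples. A triple is collinear with probability 1 in the line case and at most $2/p$ under $U$. The error is $O(\sqrt n)$, so a constant $n$ suffices.

Under a 6-wise independent prior $\theta$, the collinearity indicators are pairwise independent. They have the same marginals as under $\theta^\times$. Appendix F.1 and Theorem 3.1(b) then give privacy at order 7.

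On a random nonvertical line, the points above distinct abscissas are pairwise independent. By Chebyshev's inequality, the answer $U(\phi)$ is invalid for at most a fraction $1/(p\tau^2)$ of the lines. So $q$ adaptive queries give distinguishing advantage at most $q/(p\tau^2)$. $\square$

**Proof of Corollary 7.1.** Fix any dataset $D'$. By Theorem 5.1, for every target and feature distribution, $\mathfrak M(D')$ has error at most $1/4$ with probability $n^{-O(k)}$. A list of $n^{O(k)}$ independent samples from $\mathfrak M(D')$ is therefore a valid random list. This is the sampling argument of [4], and it gives $R=O(k\log n)$.

Conversely, by [4, Lemma 3.18], there is a random list of length $L=e^{O(R+1)}$ that contains a hypothesis of error at most $1/8$ with probability at least $7/8$. For a fixed list, an SQ algorithm with $q,W\le L$ and $\tau=1/16$ finds a member whose error is within $1/8$ of the best. Apply Theorem 6.2 with $\gamma=1/8$ and $\Lambda=|\mathcal T|$. The list is independent of the data, so averaging over it preserves privacy. $\square$

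**Proof of Corollary 7.2.** The family is 2-flat. Theorem 6.1(b) with $\gamma=10^{-3}$ gives an SQ algorithm with expected error at most $1/3$ and $q/\tau^2=n^{O(k)}$.

We now apply the standard bound for parities [19]. By Parseval's identity, answering a query as if the labels were random is invalid for at most $1/\tau^2$ parities. Also, any fixed hypothesis has average error at least $1/2-2^{-d/2}$ over all parities. Hence $q/\tau^2=\Omega(2^d)$, which gives the lower bound.

For the upper bound, query the error of every parity and output the best one. Apply Theorem 6.2 with $q=W=2^d$, $\tau=1/8$ and $\gamma=1/4$. $\square$

**Proof of Corollary 7.3.** The families are 2-flat. Given the first condition, Theorem 6.1(b) with $\gamma=\alpha$ yields an SQ algorithm with expected error $O(\alpha)$. Its parameters are polynomial because $k$ is fixed. Rescaling $\alpha$ gives the second condition.

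Conversely, apply the approximate version of Theorem 6.2 to an SQ learner with expected error $\alpha/2$, taking $\gamma=\alpha/2$. It requires
$$n\ge(qn^2/\alpha)^{4/k}\,\mathrm{poly}(d,1/\alpha).$$
Since $8/k<1$, some polynomial $n$ satisfies this. $\square$
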